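\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{\emph{#1.}}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\od}{^{\mathrm{o}}}
\newcommand{\ev}{^{\mathrm{e}}}

\title{\bf $L^p$-asymptotic stability of strong solutions of 1D damped wave equations: a short proof by positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave equation on $(0,1)$ with Dirichlet boundary conditions and a damping $a(x)g(z_t)$. Here $a\geq0$ is continuous and positive on some interval, and $g$ is $C^1$ and non-decreasing with $g(0)=0<g'(0)$. Kafnemer and Chitour proved that, for $1<p<\infty$, the $p$-th energy of strong solutions decays exponentially, at a rate depending on the size of the initial data. We give a short and self-contained proof of this theorem. Once the damping coefficient is frozen, the Riemann invariants evolve by a positive operator, and Duhamel's formula shows that this operator satisfies Doeblin's condition. Jensen's inequality then gives the decay of all the $q$-th energies of a strong solution, $1\leq q\leq\infty$, with one explicit rate. No multiplier or observability inequality is used, and no distinction is made between $p\geq2$ and $p<2$.
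\end{abstract}

\section{Introduction}

This paper is about the long-time behavior of the problem
\begin{equation}\label{prob}
\left\{
\begin{array}{ll}
z_{tt}-z_{xx}+a(x)g(z_t)=0 & \text{in } \R_+\times(0,1),\\
z(t,0)=z(t,1)=0 & \text{for } t\geq0,\\
z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1 & \text{in } (0,1).
\end{array}
\right.
\end{equation}
The coefficient $a\geq0$ is continuous and bounded away from zero on an interval $\omega$. The function $g$ is $C^1$ and non-decreasing, with $g(0)=0$ and $g'(0)>0$, and its growth is not restricted. Following Haraux \cite{H}, the size of a solution is measured by
\begin{equation}\label{energy}
E_p(t)=\frac1p\int_0^1\big(|z_x+z_t|^p+|z_x-z_t|^p\big)\,dx .
\end{equation}

For $p=2$ the subject is classical, and we refer to \cite{Ko} for the multiplier method. Recently Coron \cite{Co} constructed an explicit strict Lyapunov function for linear localized damping in this Hilbertian setting.

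For $p\neq2$, Haraux \cite{H} showed that $E_p$ does not increase. Chitour, Marx and Prieur \cite{CMP} obtained semi-global exponential stability for $p\geq2$ and data with bounded derivatives, by viewing \eqref{prob} as a linear equation with a time-dependent coefficient. Kafnemer, Mebkhout, Jean and Chitour \cite{KMJC} treated linear damping for $1<p<\infty$. They used three families of multipliers, which have to be modified when $p<2$. By adapting these computations to a time-dependent coefficient, Kafnemer and Chitour \cite[Theorem 4.1]{KC} proved the result that concerns us: if $1<p<\infty$ and $\omega$ touches the boundary, strong solutions of \eqref{prob} satisfy
\begin{equation}\label{goal}
E_p(t)\leq E_p(0)\,e^{1-\gamma t},
\end{equation}
where $\gamma>0$ depends on the norm of the data in $W^{2,p}\times W^{1,p}$. The multiplier approach is developed further in \cite{CKMM}.

The shortest earlier route to \eqref{goal} that we know goes through the theorem of Chitour and Nguyen \cite{CN} on linear equations, which allows a bounded time-dependent coefficient and an arbitrary interval $\omega$. They bound the energy by its dissipation. To do so, they compare the dissipation with $\iint a|z_t|^p$, separately for $p\geq2$ and $p<2$, estimate time translates of the Riemann invariants at a suitably chosen point of $\omega$, and prove a Poincar\'e-type inequality for these translates. As noted in \cite{CN} and \cite{CKMM}, the methods of these papers do not apply when $p=1$ or $p=\infty$.

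We prove \eqref{goal} without estimating the dissipation. The two Riemann invariants form a single function of mean zero on a circle. This function solves a linear equation whose solution operator $S(t)$ preserves positivity, constants and the mean. Keeping one term of Duhamel's formula, we find a time $T$ and a number $\delta>0$ such that $S(T)f\geq\delta\bar f$ for all $f\geq0$, where $\bar f$ is the mean of $f$. The operator $f\mapsto S(T)f-\delta\bar f$ is thus still positive, and by Jensen's inequality its norm is at most $1-\delta$ in every $L^q$. It agrees with $S(T)$ on functions of mean zero, and the decay follows. The argument applies to any interval $\omega$. For strong solutions it also gives the decay of the energies of all orders $q\in[1,\infty]$, with an explicit rate that does not depend on $q$.

The ingredients have earlier sources. Freezing the coefficient is the device of \cite{CMP,KC}. The system for the Riemann invariants is the two-velocity model of Goldstein and Kac \cite{Go,Ka}, and its link with the damped wave equation was used in $L^2$ by Bernard and Salvarani \cite{BS}. Amadori, Aqel and Dal Santo \cite{AAD} exploited doubly stochastic matrices in a discretization of \eqref{prob}, for damping acting on the whole interval; see also \cite{AA}. Subtracting $\delta\bar f$ is Doeblin's classical argument for Markov chains, see \cite[Section 2]{CM}. Evans and Moyano \cite{EM} combined it with Duhamel's formula for linear Boltzmann equations with a degenerate jump rate. Our contribution is to observe that this argument applies to \eqref{prob} and replaces all the $L^p$ estimates described above. No result of the cited papers is used in the proofs.

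Section \ref{statement} sets up the problem on the circle and proves the basic properties of $S(t)$. Section \ref{wp} shows that strong solutions exist and are unique for $1<p<\infty$. It is included for completeness, and the proof of the decay does not depend on it. Section \ref{stab} proves the exponential stability, first for the linear equation and then for \eqref{prob}.

\section{Statement of the problem}\label{statement}

We make two assumptions.

\medskip\noindent
$\mathbf{(H_1)}$ The function $a:[0,1]\to\R_+$ is continuous, and $a\geq a_0>0$ on a non-empty interval $\omega=(b,c)\subset[0,1]$.

\medskip\noindent
$\mathbf{(H_2)}$ The function $g:\R\to\R$ is $C^1$ and non-decreasing, with $g(0)=0$ and $g'(0)>0$.

\medskip\noindent
These are the hypotheses of \cite{KC}, except that we do not require $b=0$ or $c=1$. For $1<p<\infty$, the initial data are taken in
\[
Y_p=\big(W^{2,p}(0,1)\cap W^{1,p}_0(0,1)\big)\times W^{1,p}_0(0,1),
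\]
with the norm
\[
\|(z_0,z_1)\|_{Y_p}=\Big(\frac1p\int_0^1\big(|z_0''+z_1'|^p+|z_0''-z_1'|^p\big)\,dx\Big)^{1/p}.
\]

\begin{Definition}
A strong solution of \eqref{prob} is a function
\[
z\in L^\infty\big(\R_+;W^{2,p}(0,1)\cap W^{1,p}_0(0,1)\big)\cap W^{1,\infty}\big(\R_+;W^{1,p}_0(0,1)\big)
\]
such that $z_{tt}=z_{xx}-a\,g(z_t)$ in the sense of distributions (hence almost everywhere), $z(0)=z_0$ and $z_t(0)=z_1$.
\end{Definition}

Let $\T=\R/2\mathbb{Z}$, and let $\|\cdot\|_q$ be the norm of $L^q(\T)$. We denote the mean, the even part and the odd part of a function $f$ on $\T$ by
\[
\bar f=\frac12\int_\T f\,dx,\qquad f\ev(x)=\frac{f(x)+f(-x)}2,\qquad f\od(x)=\frac{f(x)-f(-x)}2 .
\]
Note that $f\od(0)=f\od(1)=0$. We extend $z$, $z_0$ and $z_1$ to odd functions of $x\in\T$ and set
\[
u=z_x+z_t,\qquad u_0=z_0'+z_1 .
\]
For $x\in(0,1)$, the values $u(t,x)$ and $u(t,-x)$ are the two Riemann invariants $z_x+z_t$ and $z_x-z_t$. Consequently
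\begin{equation}\label{dict}
u\ev=z_x,\qquad u\od=z_t,\qquad \bar u(t)=0,\qquad E_q(t)=\frac1q\|u(t)\|_q^q\quad(1\leq q<\infty).
\end{equation}
We also put $E_\infty(t)=\|u(t)\|_\infty$. The function $u_0$ belongs to $W^{1,p}(\T)$ and has mean zero, so it vanishes somewhere. Every point of $\T$ is at distance at most $1$ from that zero, and H\"older's inequality gives
\begin{equation}\label{sob}
\|u_0\|_\infty\leq\|u_0'\|_p=p^{1/p}\|(z_0,z_1)\|_{Y_p}\leq2\|(z_0,z_1)\|_{Y_p}.
\end{equation}

For $f\in C(\T)$, let $N(f)\in C(\T)$ be the odd function equal to $a\,g(f\od)$ on $[0,1]$. If $z$ is a strong solution, then $u\in L^\infty(\R_+;W^{1,p}(\T))$ and
\begin{equation}\label{nl}
u_t-u_x=-N(u),\qquad u(0)=u_0 .
\end{equation}
In particular $u$ is Lipschitz in time with values in $L^p(\T)$. Since $W^{1,p}(\T)$ is compactly embedded in $C(\T)$, the function $u$ is continuous on $\R_+\times\T$. All solutions of transport equations below are continuous. For continuous $w$ and $h$, the equation $w_t-w_x=h$ holds in the sense of distributions if and only if $\frac{d}{dt}w(t,x-t)=h(t,x-t)$ for all $t$ and $x$.

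For $f_1,f_2\in C(\T)$, let $k[f_1,f_2]$ be the even function given on $[0,1]$ by
\[
k[f_1,f_2]=\frac a2\int_0^1g'\big(\sigma f_1\od+(1-\sigma)f_2\od\big)\,d\sigma .
\]
It is continuous and non-negative, and
\begin{equation}\label{freeze}
N(f_1)-N(f_2)=2\,k[f_1,f_2]\,(f_1-f_2)\od .
\end{equation}
Since $N(0)=0$, any solution of \eqref{nl}, and any difference of two solutions, solves a linear problem of the form
\begin{equation}\label{lin}
w_t(t,x)-w_x(t,x)=k(t,x)\big(w(t,-x)-w(t,x)\big),\qquad w(0)=f,
\end{equation}
where $k$ is continuous, non-negative and even in $x$.

An operator on $C(\T)$ is called positive if it maps non-negative functions to non-negative functions. The following standard fact is the source of all our $L^q$ bounds.

\begin{Lemma}\label{jensen}
Let $\lambda>0$, and let $Q$ be a positive linear operator on $C(\T)$ such that $Q1=\lambda$ and $\overline{Qf}=\lambda\bar f$ for all $f$. Then $\|Qf\|_q\leq\lambda\|f\|_q$ for all $f\in C(\T)$ and $1\leq q\leq\infty$.
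\end{Lemma}

\begin{proof}
For each $x$, the functional $f\mapsto\lambda^{-1}Qf(x)$ is the integral against a probability measure. This settles the case $q=\infty$. For $q<\infty$, Jensen's inequality gives $|Qf|^q\leq\lambda^{q-1}Q(|f|^q)$, and we integrate over $\T$.
\end{proof}

\begin{Proposition}\label{basic}
Let $k\geq0$ be continuous on $[0,T]\times\T$ and even in $x$. For every $f\in C(\T)$, Problem \eqref{lin} has a unique continuous solution $w(t)=S(t)f$ on $[0,T]$. The operator $S(t)$ is linear and positive, $S(t)1=1$ and $\overline{S(t)f}=\bar f$. In particular,
\begin{equation}\label{contr}
\|S(t)f\|_q\leq\|f\|_q\qquad(1\leq q\leq\infty).
\end{equation}
\end{Proposition}

\begin{proof}
Take a constant $K\geq\max k$ and set $W(t,x)=e^{Kt}w(t,x-t)$. Then \eqref{lin} is equivalent to
\begin{equation}\label{duh}
W(t,x)=f(x)+\int_0^t\Big[\big(K-k(s,x-s)\big)W(s,x)+k(s,x-s)\,W(s,2s-x)\Big]ds .
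\end{equation}
Write this as $W=f+\mathcal VW$. The two coefficients in the integral are non-negative and their sum is $K$. So $\mathcal V$ preserves non-negativity, and $\mathcal V^j$ has norm at most $(KT)^j/j!$ on $C([0,T]\times\T)$. Hence $W=\sum_{j\geq0}\mathcal V^jf$ is the only solution, and it is non-negative if $f$ is. The constant $1$ solves \eqref{lin}. The right-hand side of \eqref{lin} is odd in $x$, so the mean is conserved. Finally, \eqref{contr} is Lemma \ref{jensen} with $\lambda=1$.
\end{proof}

\section{Well-posedness}\label{wp}

\begin{Theorem}\label{wellposed}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, and let $1<p<\infty$. For every $(z_0,z_1)\in Y_p$, Problem \eqref{prob} has exactly one strong solution.
\end{Theorem}

\begin{proof}
For continuous $u$, Problem \eqref{nl} reads
\begin{equation}\label{mild}
u(t,x)=u_0(x+t)-\int_0^tN(u(s))(x+t-s)\,ds .
\end{equation}
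By \eqref{freeze}, $N$ is Lipschitz on bounded subsets of $C(\T)$. Picard's method therefore gives a unique maximal continuous solution, which is global if it stays bounded. By \eqref{freeze} and \eqref{contr} we have $\|u(t)\|_\infty\leq\|u_0\|_\infty$. So $u$ is global and $B=\sup_t\|N(u(t))\|_p$ is finite. A strong solution is determined by $z_0$ and $z_t=u\od$, and is therefore unique.

For $\tau>0$, the difference $u(\cdot+\tau)-u$ solves an equation of the form \eqref{lin}. By \eqref{contr} and \eqref{mild},
\[
\|u(t+\tau)-u(t)\|_p\leq\|u(\tau)-u_0\|_p\leq\tau\big(\|u_0'\|_p+B\big).
\]
As $L^p$ is reflexive, $u_t$ belongs to $L^\infty(\R_+;L^p(\T))$, and so does $u_x=u_t+N(u)$. The even and odd parts of \eqref{nl} are
\[
(u\ev)_t=(u\od)_x,\qquad (u\od)_t-(u\ev)_x=-N(u).
\]
Define $z(t)=z_0+\int_0^tu\od(s)\,ds$. This function vanishes at $x=0$ and $x=1$, and $z_t=u\od$. The first equation and $u_0\ev=z_0'$ give $z_x=u\ev$. Thus $z$ has the regularity of a strong solution and the right initial data, and the second equation is the wave equation in \eqref{prob}.
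\end{proof}

\begin{Remark}
The paper \cite{KC} also discusses the existence of weak solutions, and of strong solutions for $p=1$. These do not enter its stability theorem, and we do not consider them.
\end{Remark}

\section{Exponential stability}\label{stab}

We can now state the main result.

\begin{Theorem}\label{main}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$. For every $M>0$ there is $\gamma>0$, depending only on $M$, $a$ and $g$, with the following property. If $1<p<\infty$, $(z_0,z_1)\in Y_p$ and $E_\infty(0)\leq M$, then the strong solution of \eqref{prob} satisfies
\begin{equation}\label{decay}
E_q(t)\leq E_q(0)\,e^{1-\gamma t}\qquad\text{for all } t\geq0 \text{ and } 1\leq q\leq\infty .
\end{equation}
The condition $E_\infty(0)\leq M$ holds whenever $\|(z_0,z_1)\|_{Y_p}\leq M/2$.
\end{Theorem}

The case $q=p$ gives \cite[Theorem 4.1]{KC}.

\subsection{Asymptotic stability of an auxiliary linear problem}

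In this subsection we study \eqref{lin} under the following assumption.

\medskip\noindent
$\mathbf{(H_3)}$ The function $k$ is continuous on $\R_+\times\T$ and even in $x$. There are constants $K,\kappa>0$ such that $0\leq k\leq K$ everywhere and $k\geq\kappa$ on $\R_+\times\omega$.

\medskip\noindent
This assumption is preserved when $k$ is replaced by $k(t_0+\cdot,\cdot)$ with $t_0\geq0$, so any time may be taken as the initial time.

Let $n=\lfloor1/(c-b)\rfloor+1\geq2$, and let $\chi$ be the convolution on $\R$ of $n$ copies of the indicator function of $\omega$. The function $\chi$ is continuous, at most $1$, and positive on $(nb,nc)$. Since $n(c-b)>1$, this interval contains the closed interval $J$ of length $1$ with the same midpoint. Set
\begin{equation}\label{delta}
\delta=\big(\kappa e^{-2K}\big)^n\min_J\chi\ \in(0,1).
\end{equation}

\begin{Theorem}\label{aux}
Assume $\mathbf{(H_3)}$, and let $f\in C(\T)$ have mean zero. Then
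\begin{equation}\label{lindecay}
\|S(t)f\|_q\leq(1-\delta)^{\lfloor t/(2n)\rfloor}\|f\|_q\qquad\text{for all } t\geq0 \text{ and } 1\leq q\leq\infty .
\end{equation}
\end{Theorem}

The proof rests on a lower bound for non-negative solutions.

\begin{Lemma}[Doeblin's condition]\label{doeblin}
Assume $\mathbf{(H_3)}$. If $f\in C(\T)$ is non-negative, then $S(2n)f\geq\delta\bar f$ on $\T$.
\end{Lemma}

\begin{proof}
Let $w(t)=S(t)f$, and let $W$ be as in \eqref{duh}. All the terms in \eqref{duh} are non-negative, so $W(s,\cdot)\geq f$ for every $s$. Now take $t=2$ in \eqref{duh}, keep only the last term, and insert this bound:
\[
e^{2K}w(2,x)=W(2,x)\geq\int_0^2k(s,x-s)\,f(2s-x)\,ds\geq\kappa\int_\omega f(x-2y)\,dy .
\]
The last inequality holds because $y=x-s$ goes once around $\T$ as $s$ runs over $[0,2]$, and $2s-x=x-2y$. Applying this estimate on each of the time intervals $[0,2],\dots,[2n-2,2n]$, we get
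\[
w(2n,x)\geq\big(\kappa e^{-2K}\big)^n\int_\R\chi(y)\,f(x-2y)\,dy\geq\delta\int_Jf(x-2y)\,dy .
\]
As $y$ runs over $J$, the point $x-2y$ goes once around $\T$. Hence the last integral equals $\bar f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{aux}]
Define $Qf=S(2n)f-\delta\bar f$ for all $f\in C(\T)$. By Lemma \ref{doeblin}, $Q$ is positive. By Proposition \ref{basic}, $Q1=1-\delta$ and $\overline{Qf}=(1-\delta)\bar f$. If $\bar f=0$, Lemma \ref{jensen} therefore gives
\[
\|S(2n)f\|_q=\|Qf\|_q\leq(1-\delta)\|f\|_q .
\]
Since the mean remains zero, we can repeat this on $\lfloor t/(2n)\rfloor$ consecutive time intervals of length $2n$. On the remaining interval we use \eqref{contr}.
\end{proof}

\begin{Remark}
By \eqref{contr} and density, $S(t)$ extends to $L^q(\T)$ for $1\leq q<\infty$, and \eqref{lindecay} holds for every $f\in L^q(\T)$ of mean zero. For bounded $f$, the case $q=\infty$ follows by letting $q\to\infty$. With $k=a\theta/2$, Problem \eqref{lin} is the auxiliary equation $y_{tt}-y_{xx}+a(x)\theta(t,x)y_t=0$ of \cite[Theorem 4.2]{KC}, written in Riemann invariants.
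\end{Remark}

\subsection{Asymptotic stability of the nonlinear problem}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\nu(s)=\int_0^1g'(\sigma s)\,d\sigma$. This function is continuous. It is positive, because $g'\geq0$ and $g'(0)>0$. By \eqref{nl} and \eqref{freeze}, we have $u(t)=S(t)u_0$ for the coefficient $k(t,\cdot)=k[u(t),0]$, that is,
\[
k(t,x)=\tfrac12\,a(x)\,\nu\big(u\od(t,x)\big)\qquad\text{for } x\in[0,1].
\]
By \eqref{contr}, $|u\od(t,x)|\leq\|u(t)\|_\infty\leq\|u_0\|_\infty\leq M$. Hence $\mathbf{(H_3)}$ holds with
\[
K=\tfrac12\max_{[0,1]}a\ \max_{[-M,M]}\nu,\qquad \kappa=\tfrac12\,a_0\min_{[-M,M]}\nu .
\]
Let $\delta$ be given by \eqref{delta}, and put $\gamma=\delta/(2n)$. Since $u_0$ has mean zero, Theorem \ref{aux} and \eqref{dict} give, for $1\leq q\leq\infty$,
\[
E_q(t)\leq(1-\delta)^{\lfloor t/(2n)\rfloor}E_q(0)\leq e^{\delta-\gamma t}E_q(0)\leq e^{1-\gamma t}E_q(0).
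\]
For finite $q$ we have used $(1-\delta)^q\leq1-\delta$. The last assertion of the theorem is \eqref{sob}.
\end{proof}

\begin{Remark}
In general $\gamma$ cannot be chosen independently of $M$. If $g$ is bounded, \eqref{mild} gives $\|u(t)\|_p\geq\|u_0\|_p-Ct$ with $C$ independent of the data. For fixed $t$, the ratio $E_p(t)/E_p(0)$ then tends to $1$ as $E_p(0)\to\infty$.
\end{Remark}

\end{document}
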